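# Optimal Experts for Online Optimization with Multi-Step Memory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step memory costs of the form $\|x_t-\sum_{i=1}^qC_ix_{t-i}\|$ let an online optimizer penalize acceleration and other higher-order changes of its actions. For $\alpha$-polyhedral hitting costs, the known expert algorithm has a competitive ratio of order $1/\alpha$, and robustified learning inherits this ratio. In this paper, we ask which property of the memory determines the best possible ratio. For convex hitting costs, the answer lies in the poles of $(I-\sum_iC_iz^i)^{-1}$. In any fixed dimension, the optimal ratio is $\Theta(1)$ if all poles lie outside the unit circle and $\Theta(1/\alpha)$ if one lies inside. Otherwise it is $\Theta(\alpha^{-(1-1/m)})$, where $m$ is the largest order of a pole on the circle. For $m\ge2$, we also determine the dependence on the dimension $d$: in $\ell_p$ with $1<p\le\infty$, the optimal ratio is
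$$\Theta\Big(\alpha^{-(1-1/m)}\min\{d,\alpha^{-1/m}\}^{\max\{1/2,\,1-1/p\}}\Big).$$
It is attained by a new deterministic expert, PlanChase, and the lower bound holds for randomized algorithms. For Euclidean acceleration costs, this improves $4/\alpha$ to the tight order $\min\{\sqrt{d/\alpha},\alpha^{-3/4}\}$.

## I. Introduction

Many sequential decision problems charge the agent both for the quality of each action and for the roughness of its trajectory. The simplest charge is the distance between consecutive actions. Physical systems often call for more: a vehicle spends effort on changing its velocity, and a robot arm is worn by changes in acceleration. Such costs depend on several past actions.

Li, Yang and Ren [1] modeled these costs by $\|x_t-\sum_{i=1}^qC_ix_{t-i}\|$. Their expert-robustified learning (ERL) method keeps a machine learning (ML) optimizer within a factor $\lambda$ of any given expert algorithm, so its worst-case guarantee is only as good as the expert. Their expert, Robust, minimizes the current hitting cost. They proved that it is $\max\{(1+\beta)/\alpha,1\}$-competitive for $\alpha$-polyhedral hitting costs, where $\beta=\sum_i\|C_i\|$. To our knowledge, this has remained the best guarantee for the model.

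This bound sees the memory only through $\beta$. It gives the same value to the acceleration cost $\|x_t-2x_{t-1}+x_{t-2}\|$ and to the explosive cost $\|x_t-3x_{t-1}\|$. It also diverges as $\alpha\to0$, which is when smoothness matters most. With the single-step cost $\|x_t-x_{t-1}\|$ and convex hitting costs, the divergence can be avoided in any fixed dimension [10]. It is therefore natural to ask *which memories force the ratio to diverge, and how fast*.

In this paper, we answer this question for every choice of $C_1,\dots,C_q$. The main case is a memory with a repeated pole on the unit circle, such as acceleration. For this case we design PlanChase, which maintains the set of all inexpensive trajectories over a time window and moves slowly within it. The set shrinks as costs are revealed. Although its dimension is large, the Fourier coefficients of differences of its members decay quadratically, so it can be chased as cheaply as a nested sequence in $\mathbb R^d$. As a result, the optimal Euclidean ratio grows only as $\sqrt d$, whereas single-step convex chasing has a ratio linear in $d$ [10], [11]. We prove matching lower bounds, extend the analysis to all other memories, and show that convexity is necessary for a dimension-free improvement.

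## II. Related Works

For single-step memory and $\alpha$-polyhedral costs, online balanced descent is $(3+O(1/\alpha))$-competitive [2], and Robust is $\max\{2/\alpha,1\}$-competitive [3]. The latter ratio was recently shown to be optimal among deterministic algorithms for Euclidean movement when $\alpha\ge1$ [4]. An $O(\alpha^{-1/2})$ ratio for convex costs in Euclidean space, due to Lin, is reported in [5]. These results concern only $q=1$ and $C_1=I$.

The multi-step structure goes back to Shi et al. [6], who use a *squared* memory cost and strongly convex hitting costs (see also [7]). Their ratio is tight in terms of $\beta$ by an example with $C_1=\beta I$, and they note that particular matrices may allow improvements.

Convex body and function chasing [8] has optimal ratio $\Theta(d)$ in every norm [9]–[11]. For nested bodies, the bounds of Bubeck et al. [12] were recently sharpened by Chen, Liang and Wang [13] to $\Theta(\max\{\sqrt d,d^{1-1/p}\})$ in $\ell_p$. Different norms for the requests and the movement are considered in [14].

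We use three ideas from this literature. Doubling a budget and chasing a sublevel set follows Argue et al. [9]. Our lower bounds embed the hypercube and Hadamard instances of [8], [12]. Most importantly, Lemma IV.2 uses the multilevel selection rule of [13] and its movement analysis, which we reprove in the form we need. Our addition to that lemma is an estimate that removes the ambient dimension.

## III. Formulation for Multi-Step Memory Cost

Fix $C_1,\dots,C_q\in\mathbb R^{d_0\times d_0}$. To vary the dimension while keeping the memory fixed, we let an action be a $d_0\times n$ matrix. We view it as a vector in $\mathbb R^d$, $d=d_0n$, with the entrywise $\ell_p$ norm $\|\cdot\|$. The case $n=1$ is the model of [1] with arbitrary matrices, and $d_0=1$ covers acceleration in $\mathbb R^d$. Throughout,
$$1<p\le\infty,\qquad \kappa=\max\{1/2,\,1-1/p\},\qquad 0<\alpha\le1.$$
Constants hidden in $\lesssim$, $O$ and $\Theta$ depend only on $p$ and $C_1,\dots,C_q$.

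The actions $x_{1-q},\dots,x_0$ are given. At step $t=1,\dots,T$, the agent sees a lower semicontinuous hitting cost $f_t:\mathbb R^d\to[0,\infty]$ and then chooses $x_t$. Infinite values encode constraints on the action. The total cost is
$$\mathrm{cost}(x)=\sum_{t=1}^T f_t(x_t)+\|(Px)_t\|,\qquad (Px)_t=x_t-\sum_{i=1}^qC_ix_{t-i}.\tag{1}$$
The agent knows $\alpha$ but not $T$. We write $x^*$ for an optimal offline trajectory and $\mathrm{OPT}$ for its cost.

**Definition 1 ($\alpha$-polyhedral).** The cost $f_t$ is $\alpha$-polyhedral if it attains a finite minimum at a point $v_t$ and $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x$.

**Definition 2 (Competitive ratio).** An online algorithm is $\rho$-competitive, for $\rho\ge1$, if its expected cost is at most $\rho\cdot\mathrm{OPT}+B$ on every instance, with $B$ independent of the instance. Let $R(\alpha,d)$ be the infimum of the ratios achievable for convex $\alpha$-polyhedral costs.

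All our upper bounds are deterministic and have $B=0$. All our lower bounds allow randomization and any $B$.

Let $P(z)=I-\sum_iC_iz^i$ and $H(z)=P(z)^{-1}=\sum_{t\ge0}H_tz^t$.

**Definition 3 (Memory type).** The memory is *stable* if $H$ has no pole with $|z|\le1$, and *unstable* if it has a pole with $|z|<1$. Otherwise it is *marginal of order $m$*, where $m\ge1$ is the largest order of a pole of an entry of $H$ on the unit circle.

We subtract from all actions the continuation of the initial actions that has zero memory cost, and translate each $f_t$ accordingly. Thus we may assume that $x_t=0$ for all $t\le0$, and then
$$x_t=\sum_{s=1}^tH_{t-s}(Px)_s.\tag{2}$$
For a marginal memory, let $\Omega$ be the set of poles on the unit circle. It is closed under $\omega\mapsto\bar\omega=1/\omega$. Partial fractions give
$$H_t=\sum_{\omega\in\Omega}\omega^t\,\Pi_\omega(t)+O(e^{-ct}),\tag{3}$$
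where $c>0$ and the $\Pi_\omega$ are matrix polynomials whose largest degree is $m-1$.

## IV. PlanChase: Chasing Inexpensive Plans

In this section, we design an expert for marginal memories of order $m\ge2$.

### A. A Primer on the Robust Expert

Robust plays $x_t=v_t$. On the one-step instance $f_1(x)=\alpha\|x-v\|$, it pays $\|v\|$ while $\mathrm{OPT}\le\alpha\|v\|$. Its ratio is therefore of order $1/\alpha$ for *every* memory, and any improvement requires a different expert.

The right time scale can be read from (3). One unit of memory cost can move the offline trajectory by about $t^{m-1}$ within $t$ steps. Meanwhile, the polyhedral condition forces a hitting cost of only about $\alpha t^m$. Such a move thus stays cheap for about $\alpha^{-1/m}$ steps. We set
$$L=\max\{\lceil\alpha^{-1/m}\rceil,\,q_0\},$$
where $q_0\ge q$ is a constant of the memory defined in Appendix A.

### B. Plans and Their Geometry

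We divide time into *blocks* $(\tau,\tau+L]$ for $\tau=0,L,2L,\dots$. The *window* of a block is the integer interval $W=(\tau-3L,\tau+L]$, and $W^\circ=\{s\in W:s-q\in W\}$. A *plan* is a sequence $r=(r_s)_{s\in W}$ with $r_s=0$ for $s\le0$. At a step $t$ of the block, its cost is
$$\mathrm{cost}_t(r)=\sum_{s\in W,\ 1\le s\le t}f_s(r_s)+\sum_{s\in W^\circ}\|(Pr)_s\|.\tag{4}$$
This quantity is known at step $t$ and is nondecreasing in $t$. A plan need not agree with the actions already played.

For a sequence $e$ on $W$, define
$$[\![e]\!]=\alpha\sum_{s\in W,\ s\le\tau}\|e_s\|+\sum_{s\in W^\circ}\|(Pe)_s\|,\qquad \|e\|_{\rm blk}=\max_{\tau<s\le\tau+L}\|e_s\|.$$
Since $f_s(x)\ge\alpha\|x-v_s\|$, any two plans $r,r'$ and steps $t,t'$ of the block satisfy
$$[\![r-r']\!]\le\mathrm{cost}_t(r)+\mathrm{cost}_{t'}(r').\tag{5}$$

**Lemma IV.1.** *There are a constant $A\lesssim1$ and linear maps $e\mapsto b_j(e)\in\mathbb R^{2d}$, $j=1,\dots,5L$, such that*
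$$\|b_j(e)\|\le AL^{m-1}j^{-m}[\![e]\!],\qquad \|e\|_{\rm blk}\le2\sum_j\|b_j(e)\|.$$
*In particular, $\|e\|_{\rm blk}\lesssim L^{m-1}[\![e]\!]$.*

The proof is in Appendix A. The $b_j$ are Fourier coefficients, ordered by the distance of their frequency from $\Omega$. The next lemma, proved in Appendix B, shows that with this decay the number of coefficients does not matter.

**Lemma IV.2.** *Let $K_1\supseteq K_2\supseteq\cdots$ be at most $L$ nonempty compact convex subsets of*
$$\{(b_1,\dots,b_N)\in(\mathbb R^D)^N:\ \|b_j\|\le j^{-2}\text{ for all }j\},$$
*revealed online. A deterministic online rule selects $b^t\in K_t$ with*
$$\sum_{t\ge2}\sum_j\|b_j^t-b_j^{t-1}\|\lesssim\min\{D,L\}^{\kappa}.$$
*The constant depends only on $p$.*

### C. The Algorithm and Its Competitive Ratio

At step $t$, let $\Lambda_t$ be the smallest element of $\{0\}\cup\{2^k:k\in\mathbb Z\}$ that is at least $\min_r\mathrm{cost}_t(r)$, and let
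$$S_t=\{r:\mathrm{cost}_t(r)\le\Lambda_t\}.$$
The sublevel sets of (4) are compact, because the hitting costs bound $r_s$ for $s\le t$ and the memory costs then bound the later entries. Hence the minimum is attained, and $S_t$ is nonempty, compact and convex. A *phase* is a maximal interval of a block on which $\Lambda_t$ is constant. Within a phase, the sets $S_t$ are nested.

> **Algorithm 1: PlanChase.** For $t=1,2,\dots$:
>
> 1. Receive $f_t$, and compute $\Lambda_t$ and $S_t$ for the current block.
> 2. If a phase begins, fix any $r^\circ\in S_t$ and restart the rule of Lemma IV.2.
> 3. If $\Lambda_t=0$, take any $r^t\in S_t$. Otherwise, give the rule the set $K_t=\{b(r-r^\circ)/(2AL^{m-1}\Lambda_t):r\in S_t\}$, and let $r^t\in S_t$ be a preimage of the selected point.
> 4. Play $x_t=r^t_t$.

By (5), Lemma IV.1 and $m\ge2$, the sets in Line 3 satisfy the hypothesis of Lemma IV.2 with $D=2d$.

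**Theorem IV.3.** *For a marginal memory of order $m\ge2$ and convex $\alpha$-polyhedral hitting costs,*
$$\mathrm{cost}(\mathrm{PlanChase})\lesssim\alpha^{-(1-1/m)}\min\{d,\alpha^{-1/m}\}^{\kappa}\cdot\mathrm{OPT}.$$

**Theorem IV.4.** *For a marginal memory of any order $m\ge1$,*
$$R(\alpha,d)\gtrsim\alpha^{-(1-1/m)}\min\{d,\alpha^{-1/m}\}^{\kappa}.$$

The proofs are in Appendices C and D. Together they determine the order of $R(\alpha,d)$ for $m\ge2$, in both parameters at once. In Euclidean space, the best dimension-free ratio is $\Theta(\alpha^{-(1-1/(2m))})$.

**Competitive ratio of ERL.** For any expert $\pi$, $\lambda\ge1$ and $B\ge0$, ERL satisfies $\mathrm{cost}(\mathrm{ERL})\le\lambda\,\mathrm{cost}(\pi)+B$ under multi-step memory [1, Sec. V]. This gives the following corollary.

**Corollary IV.1.** *Under the assumptions of Theorem IV.3, ERL with the expert PlanChase and any ML model satisfies*
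$$\mathrm{cost}(\mathrm{ERL})\le\lambda\cdot O\big(\alpha^{-(1-1/m)}\min\{d,\alpha^{-1/m}\}^{\kappa}\big)\cdot\mathrm{OPT}+B.$$

ERL is itself an online algorithm. By Theorem IV.4, no other expert or training method can improve this order in $\alpha$ and $d$.

## V. Extension to General Memory and Hitting Costs

We now turn to the remaining memory types.

**Theorem V.1.**

1. *If the memory is stable, then $R(\alpha,d)=\Theta(1)$.*
2. *If it is marginal of order $1$, then $R(\alpha,d)\lesssim d$ for all $\alpha$.*
3. *If it is unstable, then $R(\alpha,d)=\Theta(1/\alpha)$.*

The proof is in Appendices D and E. In a fixed dimension, changing the norm changes $\alpha$ and the memory cost by constant factors. We thus obtain a classification for all norms, including $\ell_1$.

**Corollary V.1.** *Fix $d$, a norm on $\mathbb R^d$, and any $C_1,\dots,C_q\in\mathbb R^{d\times d}$. As $\alpha\to0$, the optimal ratio for convex costs has order $1$ for a stable memory, $\alpha^{-(1-1/m)}$ for a marginal memory of order $m$, and $1/\alpha$ for an unstable memory.*

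**The role of convexity.** The guarantee for Robust does not require convexity. In that generality, its order cannot be improved in high dimension, as we show in Appendix D.

**Proposition V.2.** *For a marginal memory of order $m\ge1$ and $d\ge\alpha^{-1/m}$, the optimal ratio for possibly non-convex $\alpha$-polyhedral costs is $\Theta(1/\alpha)$.*

## VI. Examples

The four scalar memories below all have $\beta=3$, so the guarantee of [1] is $4/\alpha$ for each. Their optimal Euclidean ratios all behave differently.

| $P(z)$ | Type | $R(\alpha,d)$ |
|---|---|---|
| $(1-cz)^3$ with $c=4^{1/3}-1$ | stable | $\Theta(1)$ |
| $1+z+z^2+z^3$ | marginal, $m=1$ | order between $\min\{d,1/\alpha\}^{1/2}$ and $d$ |
| $(1-z)^2$ (acceleration) | marginal, $m=2$ | $\Theta(\min\{\sqrt{d/\alpha},\,\alpha^{-3/4}\})$ |
| $1-3z$ | unstable | $\Theta(1/\alpha)$ |

For jerk, $P(z)=(1-z)^3$, the optimal Euclidean ratio is $\Theta(\min\{\sqrt d\,\alpha^{-2/3},\alpha^{-5/6}\})$.

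## VII. Conclusion

In this paper, we show that the poles of a multi-step memory determine how the optimal competitive ratio depends on $\alpha$. For marginal memories of order at least two, PlanChase is order-optimal in both $\alpha$ and $d$, and it gives ERL an order-optimal worst-case guarantee. We have not determined the joint dependence on $\alpha$ and $d$ for order $m=1$, which contains single-step convex chasing, or for the $\ell_1$ norm. Our constants are large, and we make no claim of computational efficiency.

## Appendix

### A. Proof of Lemma IV.1

We identify a power series with the filter in which $z$ is the one-step delay. We write $\|\cdot\|_1$ for the sum of the norms of the coefficients.

Choose a real polynomial $\psi$ with $\psi(0)=1$ such that $\Psi=\psi H$ is a matrix polynomial, $\psi$ vanishes to order exactly $m$ at each point of $\Omega$, and $\psi$ has no other zero in the closed unit disk. Put $q_0=q+\deg\Psi$. Since $\psi I=\Psi P$, we have $\deg\psi\le q_0\le L$.

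**A truncated inverse.** Write $1/\psi=\sum_{s\ge0}h_sz^s$. Then $h_s=\sum_{\omega\in\Omega}\omega^s\pi_\omega(s)+O(e^{-cs})$ for polynomials $\pi_\omega$ of degree at most $m-1$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$M(z)=\sum_{s\ge0}\chi(s/L)h_sz^s,\qquad Y=1/\psi-M,\qquad Q=\psi Y=1-\psi M.$$
The coefficients of $M$, $Q$ and $\psi Q$ are supported in $[0,2L)$, $(L,3L)$ and $(L,4L)$, respectively. We claim that
$$\|M\|_1\lesssim L^m,\qquad\|Q\|_1\lesssim1,\qquad\|\psi Q\|_1\lesssim L^{-m}.\tag{6}$$

The first bound follows from $|h_s|\lesssim(1+s)^{m-1}$. For the others, write
$$Y_s=\sum_\omega\omega^su_\omega(s)+O(e^{-cL}),\qquad u_\omega(s)=(1-\chi(s/L))\pi_\omega(s).$$
Each $u_\omega$ vanishes for $s\le L$, and Leibniz's rule gives $|u_\omega^{(k)}(s)|\lesssim L^{m-1-k}$ for $s\le4L$ and $k\le2m$. The filter $(1-\omega z)^k$ sends $\omega^su_\omega(s)$ to $\omega^s$ times the $k$-th backward difference of $u_\omega$, which obeys the same bound.

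For $l\in\{1,2\}$ and each $\omega\in\Omega$, the polynomial $\psi^l$ is $(1-\omega z)^{lm}$ times a fixed polynomial. Hence every coefficient of $\psi^lY$ of index at most $4L$ is $O(L^{m-1-lm})$. Summing over the support proves (6).

On the unit circle, $|\psi(\zeta)|\gtrsim\operatorname{dist}(\zeta,\Omega)^m$. By (6) and $\psi M=1-Q$, both $|M(\zeta)|$ and $L^m|Q(\zeta)|$ are $O(\min\{L^m,1/|\psi(\zeta)|\})$. Therefore
$$|M(\zeta)|+L^m|Q(\zeta)|\lesssim L^m\big(1+L\operatorname{dist}(\zeta,\Omega)\big)^{-m}.\tag{7}$$

**The representation.** Let $e'$ equal $e$ on $(\tau-3L,\tau]$, and let $e''$ equal $\psi e$ on $(\tau-2L,\tau+L]$. Both are zero elsewhere. Since $1/\alpha\le L^m$, $\psi e=\Psi Pe$ and $q_0\le L$,
$$\|e'\|_1\le L^m[\![e]\!],\qquad\|e''\|_1\lesssim[\![e]\!].$$
Put $\tilde e=Qe'+Me''$. The identity $Q+M\psi=1$ and the supports of $Q$ and $M$ show that $\tilde e=e$ on the block. Moreover, $\tilde e$ is supported in $(\tau-2L,\tau+3L]$.

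For each $5L$-th root of unity $\zeta$, let $b_\zeta=\frac1{5L}\sum_s\tilde e_s\zeta^s$. Fourier inversion gives $e_s=\sum_\zeta b_\zeta\zeta^{-s}$ on the block. Regarding $b_\zeta$ as the pair of its real and imaginary parts, we get $\|e\|_{\rm blk}\le2\sum_\zeta\|b_\zeta\|$. Since the transform turns convolutions into products, (7) gives
$$\|b_\zeta\|\lesssim L^{m-1}\big(1+L\operatorname{dist}(\zeta,\Omega)\big)^{-m}[\![e]\!].$$
For $y\ge1$, only $O(y)$ of the roots satisfy $1+L\operatorname{dist}(\zeta,\Omega)\le y$. Thus, when the roots are ordered by distance from $\Omega$, the $j$-th has $1+L\operatorname{dist}(\zeta,\Omega)\gtrsim j$. This proves the lemma. ∎

### B. Proof of Lemma IV.2

We give one rule with movement $O(L^\kappa)$ and one with movement $O(D^\kappa)$, and use the first if $L\le D$. We need two standard facts.

- **(F1)** For $1<p\le2$, the function $\|\cdot\|^2/2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|$. For $2\le p<\infty$, Clarkson's inequality $\|\frac{x+y}2\|^p+\|\frac{x-y}2\|^p\le\frac12(\|x\|^p+\|y\|^p)$ holds. See [15].
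- **(F2)** A closed proper convex function is $1$-strongly convex for a norm $\nu$ if and only if its conjugate $F$ is differentiable and *$\nu$-smooth*. Here this means $F(\theta+h)\le F(\theta)+\langle\nabla F(\theta),h\rangle+\nu^*(h)^2/2$, where $\nu^*$ is the dual norm. See [16].

**The bound in terms of $L$.** For $p=\infty$, any selection works, because the ambient set has diameter $O(1)$ in the movement norm.

Otherwise, let $\bar p=\max\{p,2\}$ and $\varphi(b)=\sum_j\|j^{5/4}b_j\|^{\bar p}$. Then $\varphi\lesssim1$ on $K_1$, and $\sum_j\|b_j\|\lesssim\varphi(b)^{1/\bar p}$ for all $b$. Select the minimizer $b^t$ of $\varphi$ on $K_t$. The midpoint of $b^{t-1}$ and $b^t$ lies in $K_{t-1}$, so its value is at least $\varphi(b^{t-1})$. By (F1),
$$\varphi(b^t-b^{t-1})\lesssim\varphi(b^t)-\varphi(b^{t-1}).$$
Telescoping and Hölder's inequality bound the movement by $O(L^{1-1/\bar p})=O(L^\kappa)$.

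**The bound in terms of $D$.** Let $|\cdot|$ denote the Euclidean norm. The case $p>2$ follows from $p=2$, since $\|x\|\le|x|\le D^{1/2-1/p}\|x\|$ on $\mathbb R^D$. So let $1<p\le2$.

Change variables to $w_j=D^{1/p}j^{3/4}b_j$, so that $\|w_j\|\le D^{1/p}j^{-5/4}$ on $K_1$. Put
$$\nu(w)=D^{1/2-1/p}\Big(\sum_j\|w_j\|^2\Big)^{1/2},\qquad\phi=\frac{\nu^2}{2(p-1)}.$$
Then $\nu\le|\cdot|$, and $\phi$ is $1$-strongly convex for $\nu$. On $K_1$ we have $\phi\lesssim D$ and $|w|^2\lesssim D^2$. By Cauchy–Schwarz, $\sum_j\|b_j\|\lesssim\nu(w)/\sqrt D$. It thus suffices to achieve total $\nu$-movement $O(D)$.

Steps 1–3 below follow [13], with Gaussian noise in place of Laplace noise. Step 4 removes the dependence on $N$.

*Step 1: potentials.* Choose an integer $J$ with $2^J\ge\max\{D,L\}$. For $-J\le i\le J$, set
$$a_i=2^i,\qquad\lambda_i=2^{i/16},\qquad\varepsilon_i=6\cdot2^{-|i|/32},\qquad\nu_i^2=\nu^2+a_i|\cdot|^2,$$
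$$\Phi_i^t(\theta)=\max_{w\in K_t}\big\{\langle\theta,w\rangle-\phi(w)-\tfrac{a_i}2|w|^2\big\}.$$
Let $Z$ be a standard Gaussian vector. Define $F_J^t=\Phi_J^t$ and, for $i<J$,
$$G_i^t(\theta)=\mathbb E\,F_{i+1}^t(\theta+\lambda_iZ),\qquad F_i^t(\theta)=\max_u\big\{G_i^t(\theta+a_iu)-\tfrac{a_i}2|u|^2\big\}.$$
These functions are nonincreasing in $t$.

We show by downward induction that $F_i^t$ is convex and $\nu_i$-smooth, with gradient in $K_t$. For $i=J$, this is (F2). If it holds at level $i+1$, then $G_i^t$ is convex and $\nu_{i+1}$-smooth, with gradient in $K_t$. Its conjugate $(G_i^t)^*$ is therefore $1$-strongly convex for $\nu_{i+1}$, with domain in $K_t$. Expressing $G_i^t$ through its conjugate and maximizing over $u$ first, which gives $u=w$, we obtain
$$F_i^t(\theta)=\max_w\big\{\langle\theta,w\rangle-(G_i^t)^*(w)+\tfrac{a_i}2|w|^2\big\}.$$
The function $(G_i^t)^*-\frac{a_i}2|\cdot|^2$ is $1$-strongly convex for $\nu_i$, so (F2) completes the induction.

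The joint maximizer above is $u=w=c$, where $c=\nabla F_i^t(\theta)$. Hence
$$c=\nabla G_i^t(\theta+a_ic),\qquad F_i^t(\theta)=G_i^t(\theta+a_ic)-\tfrac{a_i}2|c|^2.\tag{8}$$
For $s\le t$, smoothness of $F_i^s$ and convexity of $F_i^t\le F_i^s$ give, for every $h$,
$$0\le F_i^s(\theta)-F_i^t(\theta)+\langle\nabla F_i^s(\theta)-\nabla F_i^t(\theta),h\rangle+\nu_i^*(h)^2/2.$$
Minimizing over $h$ yields
$$\tfrac12\nu_i\big(\nabla F_i^s(\theta)-\nabla F_i^t(\theta)\big)^2\le F_i^s(\theta)-F_i^t(\theta).\tag{9}$$

*Step 2: one level.* Fix $i<J$, $\theta$ and $s\le t$, and write $a=a_i$, $\lambda=\lambda_i$. Let
$$c=\nabla F_i^s(\theta),\qquad y=\nabla F_i^t(\theta),\qquad\Delta=F_i^s(\theta)-F_i^t(\theta).$$
Let $U=F_{i+1}^s-F_{i+1}^t\ge0$. Below, $U$ and $\nabla U$ are evaluated at $\theta+ac+\lambda Z$, and $\mu=\mathbb EU$. We claim that
$$\mu\le\Delta+\tfrac a2|c-y|^2,\qquad\min\{a|c-y|^2,\ \nu(c-y)\}\le\varepsilon_i\Delta.\tag{10}$$

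By convexity and (8), $G_i^t(\theta+ac)\ge G_i^t(\theta+ay)+a\langle y,c-y\rangle$. Substituting this and (8) into $\mu=G_i^s(\theta+ac)-G_i^t(\theta+ac)$ proves the first inequality. With (9), it implies $\mu\le2\Delta$.

Let $\varsigma^2=\mathbb E|\nabla U|^2$. By (9) at level $i+1$, $\varsigma^2\le\mu/a$. For a Euclidean unit vector $u$ and $X=\langle u,Z\rangle$, Gaussian integration by parts and Cauchy–Schwarz give
$$\lambda^2\langle u,\mathbb E\nabla U\rangle^2=(\mathbb E[XU])^2\le\mu\,\mathbb E[X^2U]=\mu\big(\mu+\lambda\,\mathbb E[X\langle u,\nabla U\rangle]\big)\le\mu(\mu+\lambda\varsigma).$$
We use this bound if $\mu\le\lambda\varsigma$, and $|\mathbb E\nabla U|\le\varsigma$ otherwise. In both cases, $|\mathbb E\nabla U|^2\le2\mu\varsigma/\lambda$.

The gradient of $G_i^t$ is $\frac1{2a}$-Lipschitz in the Euclidean norm, so (8) gives $|c-y|\le|\mathbb E\nabla U|+\frac12|c-y|$. Consequently,
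$$a|c-y|^2\le8(2\Delta)^{3/2}\sqrt a/\lambda.$$
Also, (9) and $\nu\le|\cdot|$ give $\nu(c-y)\le\sqrt{2\Delta/(1+a)}$. The product of these two bounds is $32\Delta^2\lambda^{-1}\sqrt{a/(1+a)}\le\varepsilon_i^2\Delta^2$, which proves (10).

*Step 3: the rule.* We define a level-$i$ rule for each start time $s$ and input $\theta$. At time $t\ge s$, level $J$ outputs $\nabla F_J^t(\theta)$.

A level $i<J$ divides time into *runs*, the first starting at $s$. A run that starts at $s'$ has center $c=\nabla F_i^{s'}(\theta)$. A new run starts at $t$ when $y=\nabla F_i^t(\theta)$ satisfies $a_i|c-y|^2>\nu(c-y)$. During a run, the output is the expectation over $Z$ of the output of level $i+1$, started at $s'$ with input $\theta+a_ic+\lambda_iZ$.

By induction, the output $w^t$ is online, is a Borel function of $\theta$, and lies in $K_t$. By (8), the first output of each run is its center. We claim that for all $t\ge s$, the length of the closed tour satisfies
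$$\sum_{l=s+1}^t\nu(w^l-w^{l-1})+\nu(w^t-w^s)\le\Gamma_i\Big(F_i^s(\theta)-F_i^t(\theta)+\frac{t-s}L\Big),\tag{11}$$
where $\Gamma_J=2$ and $\Gamma_i=(1+\varepsilon_i)\Gamma_{i+1}+2\varepsilon_i$.

At level $J$, a step with potential drop $\Delta$ has length at most $\sqrt{2\Delta/a_J}\le\Delta+1/L$ by (9). This proves (11) for $i=J$.

At level $i<J$, truncate the last run at $t$. By the triangle inequality, the closed tour is at most the sum of the closed tours of the runs plus twice the movement of the centers. We bound the two parts separately.

- When the center changes, $\nu(c-y)$ is the minimum in (10). The centers therefore move at most $\varepsilon_i(F_i^s(\theta)-F_i^t(\theta))$ in total.
- At the last step of a run, $a_i|c-y|^2$ is the minimum in (10). Applied to the two endpoints of the run, (10) gives $\mu\le(1+\varepsilon_i)\Delta$. By Jensen's inequality and induction, the closed tour of a run $[s',t']$ is at most $\Gamma_{i+1}((1+\varepsilon_i)\Delta+(t'-s')/L)$.

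Summing proves (11). Since $\Gamma_i+2=(1+\varepsilon_i)(\Gamma_{i+1}+2)$ and $\sum_{i\in\mathbb Z}\varepsilon_i<\infty$, the number $\Gamma_{-J}$ is bounded by an absolute constant.

*Step 4: the range of the potential.* For an integer $k\ge0$, split $Z$ into its first $k$ components in $\mathbb R^D$ and the rest. For the first part, use that $\nabla F_{i+1}^t$ is $\frac1{2a_i}$-Lipschitz. For the rest, use that this gradient lies in $K_1$. With $p'=p/(p-1)$ and $\mathbb E\|Z_j\|_{p'}\lesssim D^{1/p'}$, we get
$$0\le G_i^t-F_{i+1}^t\le\frac{\lambda_i^2Dk}{4a_i}+\lambda_i\sum_{j>k}D^{1/p}j^{-5/4}\,\mathbb E\|Z_j\|_{p'}\lesssim D\Big(\frac{\lambda_i^2k}{a_i}+\frac{\lambda_i}{(1+k)^{1/4}}\Big),$$
where the first inequality is Jensen's. Take $k=0$ for $i<0$ and $k=\lfloor2^{i/2}\rfloor$ for $i\ge0$. The right side is then $O(D\,2^{-|i|/16})$, which sums to $O(D)$ over all levels.

Since $\max_u\{\Phi_{i+1}^t(\theta+a_iu)-\frac{a_i}2|u|^2\}=\Phi_i^t(\theta)$, downward induction gives
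$$\Phi_{-J}^t\le F_{-J}^t\le\Phi_{-J}^t+O(D).$$
Finally, $|\Phi_{-J}^t(0)|\lesssim D$, because $\phi\lesssim D$ and $a_{-J}|w|^2\lesssim D$ on $K_1$. By (11), the level $-J$ rule started at time $1$ with input $0$ has $\nu$-movement $O(D)$. ∎

### C. Proof of Theorem IV.3

Extend $x^*$ beyond $T$ with zero memory cost. For the block $(\tau,\tau+L]$, let $O_\tau$ be the cost paid by $x^*$ at the steps in $W\cap[1,T]$, and put $O_{-L}=0$. Each step lies in at most four windows, so $\sum_\tau O_\tau\le4\,\mathrm{OPT}$. All sums below stop at step $T$.

Fix a block. The restriction of $x^*$ to $W$ is a plan of cost at most $O_\tau$, so $\Lambda_t\le2O_\tau$. The budgets of the phases are distinct, and each is zero or a power of two. They therefore sum to at most $4O_\tau$.

**Movement of the plans.** By Lemmas IV.1 and IV.2, within a phase of budget $\Lambda$ the plans move by $O(\Lambda L^{m-1}\min\{d,L\}^\kappa)$ in $\|\cdot\|_{\rm blk}$. For $\Lambda=0$, this follows from (5) and Lemma IV.1. When a phase other than the first starts at $t$, (5) gives $[\![r^t-r^{t-1}]\!]\le2\Lambda_t$, so the plan moves by $O(\Lambda_tL^{m-1})$. Thus
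$$V_\tau:=\sum_{t=\tau+2}^{\tau+L}\|r^t-r^{t-1}\|_{\rm blk}\lesssim L^{m-1}\min\{d,L\}^\kappa\,O_\tau.$$

**Hitting costs.** Since $r^t\in S_t$, we have $f_t(x_t)\le\Lambda_t$. The hitting costs of the block total at most $2LO_\tau$.

**Memory costs for $t>\tau+q$.** The last $q$ actions come from plans of the same block, so
$$(Px)_t=(Pr^t)_t+\sum_{i=1}^qC_i\,(r^t-r^{t-i})_{t-i}.$$
The first term has norm at most $\Lambda_t$. The second has norm at most $\beta\sum_{l=t-q+1}^t\|r^l-r^{l-1}\|_{\rm blk}$. These steps contribute at most $2LO_\tau+\beta qV_\tau$.

**Memory costs for $t\le\tau+q$.** Comparing $r^s$ with $x^*$ through (5) and Lemma IV.1 gives $\|x_s-x_s^*\|\lesssim L^{m-1}O_\tau$ at every step $s$ of the block. The corresponding bound holds in the previous block, and $q\le L$. Hence each of these $q$ steps has
$$\|(Px)_t\|\le\|(Px^*)_t\|+(1+\beta)\max_{t-q\le s\le t}\|x_s-x^*_s\|\lesssim L^{m-1}(O_\tau+O_{\tau-L}).$$

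Because $m\ge2$, we have $L\le L^{m-1}$. Summing over the blocks bounds the total cost by $O(L^{m-1}\min\{d,L\}^\kappa)\cdot\mathrm{OPT}$. Since $L=\Theta(\alpha^{-1/m})$, the theorem follows. ∎

### D. Proofs of the Lower Bounds

**A common instance.** Fix a column index. Let $h_t\in\mathbb R^{d_0}$ be that column of $H_{t-1}$ for $t\ge1$, and let $h_t=0$ for $t\le0$. For $a\in\mathbb R^n$, the trajectory $(h_ta^\top)_t$ has total memory cost $\|a\|$, all paid at step $1$.

Let $k\le n$ be a power of two and $\gamma=k^{\kappa-1}$. We use vectors $g_1,\dots,g_k$ of dual norm one and, for each $\sigma\in\{\pm1\}^k$, a vector $a(\sigma)$ with
$$\|a(\sigma)\|\le1,\qquad\langle a(\sigma),g_j\rangle=\gamma\sigma_j.$$
For $p\ge2$, take coordinate vectors $g_j$ and $a(\sigma)=k^{-1/p}\sum_j\sigma_jg_j$. For $p<2$, let $u_j$ be the rows of a $k\times k$ Hadamard matrix, padded with zeros. Take $g_j=k^{1/p-1}u_j$ and $a(\sigma)=k^{-1/2-1/p}\sum_j\sigma_ju_j$. Then $\|a(\sigma)\|\le k^{1/p-1/2}|a(\sigma)|=1$.

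Fix times $t_1<\dots<t_k=T$ and draw $\sigma$ uniformly. At time $t=t_j$, use
$$f_t(x)=\alpha\|x-v_t\|+\|(x-v_t)g_j\|,\qquad v_t=\sigma_jh_t\,a(1,\dots,1)^\top.$$
At all other times, use $f_t(x)=\alpha\|x\|$. These costs are convex and $\alpha$-polyhedral. The trajectory $h_ta(\sigma)^\top$ makes the second term vanish at each $t_j$, so
$$\mathrm{OPT}\le1+2\alpha\sum_{t\le T}\|h_t\|.\tag{12}$$

For any online algorithm and $t=t_j$, the point $\hat x_t=\sum_iC_ix_{t-i}$ is independent of $\sigma_j$. Since $\|xg_j\|\le\|x\|$, the algorithm pays at least
$$\|(x_t-v_t)g_j\|+\|(x_t-\hat x_t)g_j\|\ge\|\gamma\sigma_jh_t-\hat x_tg_j\|$$
at this step. Averaging over $\sigma_j$ and summing gives
$$\mathbb E\,\mathrm{cost}\ge\gamma\sum_{j=1}^k\|h_{t_j}\|.\tag{13}$$
Multiplying every $v_t$ by a common factor scales both (12) and (13), so an additive term $B$ does not help.

**Proof of Theorem IV.4.** Choose a column of $H$ with a pole of order $m$ on the unit circle. By (3),
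$$h_t=t^{m-1}\Big(\sum_{\omega\in\Omega}\omega^tA_\omega+o(1)\Big),$$
where the vectors $A_\omega$ are not all zero. The Vandermonde matrix of $\Omega$ is invertible. Hence, beyond a constant time $t_0$, any $|\Omega|$ consecutive times contain one with $\|h_t\|\gtrsim t^{m-1}$. Also, $\|h_t\|\lesssim t^{m-1}$ for all $t\ge1$.

Here let $L=\lceil\alpha^{-1/m}\rceil$, and let $k$ be the largest power of two not exceeding $\min\{n,L\}$. Choose $k$ such times between $L+t_0$ and $L+t_0+k|\Omega|$. Then $T\lesssim L$, so (12) is $O(1)$, while (13) is at least a constant times $k^\kappa L^{m-1}$. ∎

**Proof of the lower bound in Theorem V.1(3).** Choose a column with a pole inside the unit circle. For some constant $\varrho>1$, the sequence $\varrho^{-t}\|h_t\|$ is unbounded. Choose a time $T$ at which it exceeds all its earlier values and $\|h_T\|\ge1/\alpha$. Then $\sum_{t\le T}\|h_t\|\le\frac{\varrho}{\varrho-1}\|h_T\|$. With $k=1$, (12) is $O(\alpha\|h_T\|)$ and the right side of (13) is $\|h_T\|$. ∎

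**Proof of Proposition V.2.** Robust gives the upper bound [1, Thm. V.1]. For the lower bound, keep $k$ and the times $t_j$ from the proof of Theorem IV.4. By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\ell_p^k$ has at least $2^k$ points. Label $2^k$ of them as $a(\sigma)$. At $t=t_j$, put
$$E_t=\{h_ta(\sigma')^\top:\sigma'_l=\sigma_l\text{ for all }l\le j\},\qquad f_t(x)=\alpha\|x-v_t\|+\operatorname{dist}(x,E_t),$$
where $v_t\in E_t$ depends only on $\sigma_1,\dots,\sigma_j$. These costs are $\alpha$-polyhedral, and (12) still holds.

Given the past, the two equally likely sets $E_t$ are at distance at least $\|h_t\|/2$ from each other. The algorithm pays at least $\operatorname{dist}(\hat x_t,E_t)$, which is at least $\|h_t\|/4$ in expectation. The ratio is thus at least a constant times $kL^{m-1}$, and $k\gtrsim L$ when $d\ge\alpha^{-1/m}$. Scaling again removes the additive term. ∎

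### E. Proof of the Upper Bounds in Theorem V.1

**Unstable memory.** Robust is $\max\{(1+\beta)/\alpha,1\}$-competitive [1, Thm. V.1].

**Stable memory.** Play a minimizer $x_t$ of $f_t(x)+\|x\|$. By (2),
$$\mathrm{cost}(x)\le(1+\beta)\sum_t\big(f_t(x_t)+\|x_t\|\big)\le(1+\beta)\sum_t\big(f_t(x_t^*)+\|x_t^*\|\big)\le(1+\beta)\Big(\sum_{t\ge0}\|H_t\|\Big)\mathrm{OPT}.$$
The last series converges by stability.

**Marginal memory of order one.** We use Sellke's theorem [10]: in any $D$-dimensional normed space, there is a deterministic $(D+1)$-competitive algorithm for finite nonnegative convex hitting costs with single-step movement cost.

Let $\mathcal Y$ be the space of real sequences $y_s=\sum_{\omega\in\Omega}\omega^sc_\omega$, $s\in\mathbb Z$, with $c_\omega\in\mathbb C^{d}$ and $Py=0$. We give it the norm $\|y\|_{\mathcal Y}=\sup_s\|y_s\|$. Its dimension is at most $|\Omega|d$. Run Sellke's algorithm from $0\in\mathcal Y$ on the finite convex costs
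$$\tilde f_t(y)=\min_x\{f_t(x)+\|x-y_t\|\}.$$
If it selects $y^t$, play the minimizer $x_t$ that defines $\tilde f_t(y^t)$. Put $y^t=0$ for $t\le0$.

Since $Py^t=0$, we have $(Px)_t=(P(x-y^t))_t$. For $t-q\le s\le t$,
$$\|x_s-y_s^t\|\le\|x_s-y^s_s\|+\|y^s-y^t\|_{\mathcal Y}.$$
Summing over $t$ gives
$$\mathrm{cost}(x)\lesssim\sum_t\big(\tilde f_t(y^t)+\|y^t-y^{t-1}\|_{\mathcal Y}\big).$$

It remains to show that the auxiliary problem has optimum $O(\mathrm{OPT})$. For $m=1$, the first term of (3) is a bounded real sequence $H_s^\circ=\sum_\omega\omega^s\Pi_\omega$, defined for all $s\in\mathbb Z$. The sequence $PH^\circ$ is a combination of the $\omega^s$ that tends to zero as $s\to\infty$, so it vanishes identically. Hence
$$\bar y^t_s=\sum_{l=1}^tH^\circ_{s-l}(Px^*)_l$$
defines a point $\bar y^t\in\mathcal Y$. The total movement of these points is $O(\sum_l\|(Px^*)_l\|)$. By (2) and the summability of $\|H_s-H_s^\circ\|$ over $s\ge0$, the sum $\sum_t\|x_t^*-\bar y_t^t\|$ obeys the same bound. Since $\tilde f_t(\bar y^t)\le f_t(x_t^*)+\|x_t^*-\bar y^t_t\|$, the auxiliary optimum is $O(\mathrm{OPT})$. Therefore $\mathrm{cost}(x)\lesssim d\cdot\mathrm{OPT}$. ∎
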